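\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Err}{\mathsf{E}}
\newcommand{\GD}{\textsf{GD}}
\newcommand{\PGD}{\textsf{PGD}}
\newcommand{\nPGD}{\textsf{nPGD}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathsf{HS}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{On the Square-Root Limit of Nystr\"om Preconditioning\\ in Kernel Machines}
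\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral preconditioners for kernel machines are usually built from $s$ Nystr\"om samples rather than from all $n$ data points. Abedsoltan, Pandit, Rademacher and Belkin proved that this nearly preserves the condition number once $s\gtrsim C^4\log^4 n$, where $C$ is essentially the speed-up sought.

We determine how much speed-up $s$ samples can provide in terms of the training loss, in the worst case over targets of unit RKHS norm. After $t$ gradient steps, the best worst-case loss achievable by a preconditioner supported on $s$ points is $\Theta(1/(s+t\sqrt s))$. With momentum it is $\Theta(1/(s+t^2\sqrt s))$. The lower bounds hold however the points and the preconditioner are chosen. Thus the speed-up is limited to order $\sqrt s$, and $\Theta(C^2)$ samples are necessary and sufficient to match the exact preconditioner. The condition number does not detect this limit. For the Gaussian kernel on the $d$-dimensional hypercube and $s=d^b$ with $1<b<2$, Nystr\"om preconditioning divides the condition number by $d$, but divides the number of iterations needed to reach loss $d^{-2}$ by only $1/(2-b)$.
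\end{abstract}

\section{INTRODUCTION}

\begin{table}[t]
\caption{Training loss after $t\ge\sqrt s$ iterations, in the worst case over kernels bounded by $1$, datasets, and targets of unit norm. The last two rows are Theorems~\ref{thm:upper} and~\ref{thm:lower}.}\label{tab:rates}
\begin{center}
\begin{tabular}{lccc}
\toprule
\textbf{Algorithm} & \textbf{Loss} & \textbf{Speed-up} & \textbf{Storage}\\
\midrule
\GD{} (no preconditioner) & $\Theta(1/t)$ & $1$ & --\\
\PGD{} (exact preconditioner of level $s$) & $O(1/(ts))$ & $\Omega(s)$ & $sn$\\
\nPGD{} ($s$ samples, tuned threshold) & $O(1/(t\sqrt s))$ & $\Omega(\sqrt s)$ & $O(s^{3/2})$\\
Any stable preconditioner on $s$ landmarks & $\Omega(1/(t\sqrt s))$ & $O(\sqrt s)$ & $O(s^2)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Kernel machines are now trained on millions of points, largely because of iterative solvers with inexpensive preconditioners. Examples include \textsc{Falkon} \citep{rudi17} and the \textsc{EigenPro} family \citep{ma17,ma19,abed23}. In both, a small subsample stands in for the dataset when the preconditioner is built. The size of this subsample determines the memory and the setup time, so one would like to know how much acceleration a given size can provide.

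Let $K$ be a kernel with reproducing kernel Hilbert space (RKHS) $\cH_K$, and let $\beta=\sup_xK(x,x)$. Training on $(x_1,y_1),\dots,(x_n,y_n)$ means minimizing
\[
\mathsf L(f)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad f\in\cH_K .
\]
The Hessian of $\mathsf L$ is the empirical covariance operator $\cK$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Gradient descent (\GD) is restricted to step sizes of order $1/\lambda_1$.

\paragraph{Spectral preconditioning and its approximation.}
Preconditioned gradient descent (\PGD) of level $q$ lowers the leading eigenvalues to $\lambda_q$. This allows steps $\lambda_1/\lambda_q$ times longer, and reduces the condition number from $\kappa_1$ to $\kappa_q=\kappa_1\lambda_q/\lambda_1$. The Nystr\"om variant (\nPGD) estimates the leading eigenfunctions from $s$ samples and has condition number $\kappa_{s,q}$. \citet{abed24} proved that $\kappa_{s,q}\le(1+\varepsilon)^4\kappa_q$ with probability $1-\delta$ if
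\begin{equation}\label{eq:source}
s\gtrsim \max\Bigl\{C_{K,q}^2,\ \frac{C_{K,q}^4\log^4(n+1)}{\varepsilon^4}\Bigr\}\log\frac4\delta,
\qquad C_{K,q}:=\frac{\beta}{\lambda_q^*},
\end{equation}
where $\lambda_q^*$ is the population counterpart of $\lambda_q$. They conclude that \nPGD{} retains almost all of the speed-up of \PGD. When $\lambda_1$ is comparable to $\beta$, that speed-up is of order $C_{K,q}$, so \eqref{eq:source} certifies a speed-up of order $s^{1/4}/\log n$.

\paragraph{Condition numbers and the training loss.}
Known concentration bounds for regularized covariance operators \citep{rudi15,rudi17} control such condition numbers up to a constant factor with $s$ nearly linear in $C_{K,q}$. This suggests a speed-up nearly linear in $s$. However, a bound on $\kappa_q$ becomes informative only after about $\kappa_q$ iterations. For an invertible kernel matrix $\kappa_q\ge n\lambda_q/\beta$, so for fixed $q$ these iterations cost order $n^3$, as much as a direct solver. We therefore study the training loss after an arbitrary number of steps, uniformly over targets in the unit ball of $\cH_K$. This is the standard criterion in smooth convex optimization and iterative regularization \citep{engl96}, and limited iteration budgets were the original motivation of \citet{ma17}. Under this criterion the speed-up of \PGD{} is visible from the first step: the guarantee $\lambda_1/t$ of \GD{} becomes $\lambda_q/t$.

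\paragraph{Other related work.}
The effect of inexact eigenvectors on the preconditioned spectrum is studied by \citet{giraud06} and \citet{kahl17}; see also \citet{diouane26} for conjugate gradients on perturbed systems. \citet{frangella23}, \citet{diaz23} and \citet{epperly26} bound condition numbers for Nystr\"om preconditioners of a different form, which store vectors of length $n$. We are not aware of a lower bound in this literature on the training loss that applies to all preconditioners supported on $s$ points.

\subsection{Main contribution}
We show that the exponent $4$ of $C_{K,q}$ in \eqref{eq:source} can be lowered to $2$, and no further if the speed-up in training loss is to be retained. Table~\ref{tab:rates} summarizes the rates.

Our main result (Theorem~\ref{thm:lower}) concerns every self-adjoint preconditioner that differs from a multiple of the identity only on the span of $s$ kernel sections $K(z_i,\cdot)$. We construct one dataset on which all such preconditioners either diverge or leave a loss of order at least $1/(s+t\sqrt s)$. The points $z_i$ may lie anywhere, and the preconditioner may be optimized using the whole dataset. Better sampling or better estimation therefore cannot remove the obstruction. Low rank is not its cause either, since \PGD{} of level $s$ has loss $O(1/(ts))$.

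Theorem~\ref{thm:upper} gives matching upper bounds. In particular, with $O(C_{K,q}^2\varepsilon^{-2}\log(4/\delta))$ samples, \nPGD{} keeps pace with the whole worst-case loss curve of \PGD. Theorem~\ref{thm:gauss} shows that the exponent $2$ is already the threshold for the Gaussian kernel on i.i.d.\ data, in the exact setting of \citet{abed24}.

The mechanism is as follows. The preconditioner multiplies the gradient by a large factor $a$, and must cancel this factor along the top eigenfunction. With $s$ kernel sections it may be unable to represent that eigenfunction more accurately than $1/\sqrt s$. An error of norm $a/\sqrt s$ then leaks into directions with very small eigenvalues, where it decays slowly. For $a\gg\sqrt s$ this error is larger than the target itself.

\paragraph{Organization:}
Section~\ref{sec:prelim} lists the tools we use, and Section~\ref{sec:setup} defines the algorithms. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Both lower bounds rest on a Hilbert space lemma, which is proved in Section~\ref{sec:leak}.

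\section{PRELIMINARIES}\label{sec:prelim}

\textbf{Notation:} Hilbert spaces are real. Kernels are continuous, bounded and positive semidefinite, and $K_x=K(x,\cdot)$. For operators, $\norm\cdot$ is the operator norm, $\hs\cdot$ is the Hilbert--Schmidt norm, and $\preceq$ is the Loewner order. The letter $c$ denotes universal constants, and $u\sim v$ means $u/v\to1$.

\paragraph{Eigenvalue thresholding:}
Let $h_\lambda(\omega)=\max\{\omega,\lambda\}$. For self-adjoint finite-rank $\cA,\cA'$,
\begin{equation}\label{eq:lip}
\norm{h_\lambda(\cA)-h_{\lambda'}(\cA')}\le\hs{\cA-\cA'}+|\lambda-\lambda'| .
\end{equation}
This is classical. Changing the threshold costs at most $|\lambda-\lambda'|$. If $(a_i,u_i)$ and $(a'_j,u'_j)$ are orthonormal eigensystems on the sum of the two ranges, then $\hs{h(\cA)-h(\cA')}^2=\sum_{i,j}(h(a_i)-h(a_j'))^2\ip{u_i,u_j'}^2$ for every $h$. Now compare $h=h_\lambda$ with the identity function.

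\paragraph{Cited results:}
\begin{itemize}
\item[(F1)] \citep[Theorem 7]{rosasco10} If $x_1,\dots,x_k$ are i.i.d., then with probability at least $1-\delta/2$,
\[
\hs{\tfrac1k\textstyle\sum_iK_{x_i}\otimes K_{x_i}-\mathbb E\,K_{x_1}\otimes K_{x_1}}\le2\beta\sqrt{2\log(4/\delta)/k}.
\]
\item[(F2)] \citep[Lemma 1]{oliveira10} Let $Y_1,\dots,Y_k$ be i.i.d.\ vectors with $\norm{Y_1}\le R$ and $\norm{\mathbb E\,Y_1\otimes Y_1}\le1$. Then $\norm{\frac1k\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1}\ge u$ has probability at most $(2k)^2\exp(-ku^2/(16R^2+8R^2u))$.
\item[(F3)] \citep[Theorem 5.62]{vershynin12} Let $A\in\R^{N\times k}$, $N\ge k$, have independent isotropic columns $A_j$ of norm $\sqrt N$. Put $\iota=\frac1N\mathbb E\max_j\sum_{l\ne j}\ip{A_j,A_l}^2$. Then $\mathbb E\norm{\frac1NA^\top A-I}\le c\sqrt{\iota\log k/N}$.
\item[(F4)] \citep[Section 4]{cohen16} For every matrix $A$ and $k\ge1$ there is a diagonal matrix $D$ with at most $ck$ nonzero entries such that $\norm{A^\top D^2A-A^\top A}\le\frac14(\norm A^2+\hs A^2/k)$.
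\end{itemize}
The proof of Theorem~\ref{thm:lower} uses none of these results.

\section{PROBLEM SETUP}\label{sec:setup}

We allow two sampling models. The first is that of \citet{abed24}: the data are i.i.d.\ from a distribution $\rho$, and the Nystr\"om sample $x_1',\dots,x_s'$ is given by $s$ distinct indices chosen independently of the data. In the second, the data are arbitrary, $\rho$ is their empirical distribution, and the sample is drawn uniformly with replacement. In both models the $x_i'$ are i.i.d.\ from $\rho$. Put
\[
\cT=\int K_x\otimes K_x\,\rho(\mathrm dx),\qquad
\cK=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad
\cK'=\frac1s\sum_{i=1}^sK_{x_i'}\otimes K_{x_i'} .
\]
Their eigenpairs, in nonincreasing order, are $(\lambda_i^*,\psi_i^*)$, $(\lambda_i,\psi_i)$ and $(\lambda_i',\psi_i')$. Each operator has trace at most $\beta$. The labels are $y_i=f^*(x_i)$ for a target $f^*\in\cH_K$, so that $2\mathsf L(f)=\norm{\cK^{1/2}(f-f^*)}^2$.

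\subsection{Gradient descent and landmark preconditioners}
We absorb the step size into the preconditioner $\cP$ and iterate
\[
f^0=0,\qquad f^t=f^{t-1}-\cP\,\nabla\mathsf L(f^{t-1}).
\]
Then $f^*-f^t=(\cI-\cP\cK)^tf^*$. With the usual step sizes $1/\lambda_1$, $1/\lambda_q$ and $1/\lambda_q'$, the three algorithms are
\[
\GD:\ \cP=\lambda_1^{-1}\cI,\qquad
\PGD:\ \cP=h_{\lambda_q}(\cK)^{-1},\qquad
\nPGD:\ \cP=h_{\lambda'_q}(\cK')^{-1}.
\]

\begin{definition}
An \emph{$s$-landmark preconditioner} is an operator $\cP=a\cI+\cB$, where $a\ge0$ and $\cB$ is self-adjoint with range in $V=\operatorname{span}\{K_{z_1},\dots,K_{z_s}\}$ for some points $z_1,\dots,z_s$. It is \emph{stable} if $\cG:=\cK^{1/2}\cP\cK^{1/2}$ satisfies $0\preceq\cG\preceq2\cI$.
\end{definition}

If $\cP$ is not stable, the iteration diverges for some target. The operator $h_\lambda(\cK')^{-1}$ is an $s$-landmark preconditioner for every threshold $\lambda>0$. The definition also allows adaptive or out-of-sample landmarks, and corrections $\cB$ computed from all $n$ points.

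\subsection{Worst-case loss}
Momentum and step size schedules produce an output $f$ with $f^*-f=p(\cP\cK)f^*$, where $p$ is a polynomial with $p(0)=1$. Since $\cK^{1/2}p(\cP\cK)=p(\cG)\cK^{1/2}$, the worst-case loss is
\[
\Err(\cP,p):=\sup_{\norm{f^*}\le1}2\mathsf L(f)=\norm{p(\cG)\cK^{1/2}}^2 .
\]
We write $\Err_t(\cP)$ when $p(\omega)=(1-\omega)^t$. For this polynomial, $|p'|\le t$ on $[0,2]$.

Let $\mathfrak M_t$ be the set of polynomials of degree at most $t$ with $p(0)=1$ and $|p|\le1$ on $[0,2]$. After rescaling $\cP$, it covers every fixed $t$-step scheme whose output amplifies no error component in the spectral interval for which it is tuned. Chebyshev iteration and Nesterov's method are examples. By Markov's inequality for polynomials, $|p'|\le t^2$ on $[0,2]$ for all $p\in\mathfrak M_t$.

For the exact preconditioner and $t\ge1$,
\begin{equation}\label{eq:pgd}
\Err_t^{\PGD}=\max_{i>q}\lambda_i(1-\lambda_i/\lambda_q)^{2t}\le\frac{\lambda_q}t\le\frac\beta{qt}.
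\end{equation}
The case $q=1$ is \GD.

\section{MAIN RESULTS}\label{sec:main}

We begin with the lower bound. Its parameter $\Lambda$ is $t$ for gradient descent and $t^2$ for momentum methods.

\begin{theorem}\label{thm:lower}
Let $s\ge1$, $\Lambda\ge1$, $M=s+\Lambda\sqrt s$ and $\lambda\in[\frac1{8M},\frac18]$. There are a kernel on $\R$ with $\beta\le1$ and a dataset of $n\le(48M)^2$ points with the following properties. The kernel matrix is invertible, $\lambda_1\ge\frac12$, $\lambda_2=\lambda$, and
\[
\Err(\cP,p)\ge\frac{2^{-14}}{s+\Lambda\sqrt s}
\]
for every stable $s$-landmark preconditioner $\cP$ and every polynomial $p$ with $p(0)=1$ and $|p'|\le\Lambda$ on $[0,2]$.
\end{theorem}

The next theorem shows that this bound is attained.

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1)$, and assume either sampling model.
\begin{itemize}
\item[(a)] Let $0<\varepsilon\le\frac12$, $\lambda_q^*>0$ and $s\ge2^{15}C_{K,q}^2\varepsilon^{-2}\log(4/\delta)$. With probability at least $1-\delta$, for all $t\ge1$,
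\[
\Err^{\nPGD}_{t+1}\le(1+\varepsilon)\max\bigl\{\Err^{\PGD}_{\lfloor(1-\varepsilon)t\rfloor},\ \lambda_q2^{-t}\bigr\}.
\]
\item[(b)] For any $s$, put $\lambda=128\beta\sqrt{2\log(4/\delta)/s}$ and $\cP'=h_\lambda(\cK')^{-1}$. There are explicit $p_t\in\mathfrak M_t$ such that, with probability at least $1-\delta$, $\cP'$ is stable and for all $t\ge1$,
\[
\Err_t(\cP')\le2\lambda/t,\qquad \Err(\cP',p_t)\le3\lambda/t^2 .
\]
\item[(c)] Every dataset has a stable $s$-landmark preconditioner with $\Err_t\le c\beta/s$ for all $t\ge1$.
\end{itemize}
\end{theorem}

Finally, the same obstruction affects \nPGD{} itself for a standard kernel. For each algorithm let $T=\min\{t:\Err_t\le d^{-2}\}$. As in \citet{abed24}, the condition number of an algorithm is the ratio of the extreme nonzero eigenvalues of $\cP^{1/2}\cK\cP^{1/2}$, or equivalently of $\cG$.

\begin{theorem}\label{thm:gauss}
Let $K(x,y)=\exp(-\norm{x-y}^2/(2d))$, and draw $n\ge d^{10}$ points i.i.d.\ uniformly from $\{-1,1\}^d$. Fix $b\in(1,2)$, and let $q=2$ and $s=\lceil d^b\rceil$. As $d\to\infty$ we have $C_{K,2}\sim ed$ and, in probability,
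\[
\kappa_{s,2}\sim\kappa_2\sim\kappa_1/d,\qquad
T_{\PGD}\to1,\qquad T_{\GD}\sim\tfrac12d\log d,\qquad T_{\nPGD}\sim\tfrac{2-b}2\,d\log d .
\]
If instead $b>2$ and $s\le n$, then $T_{\nPGD}=O(\log d)$ with probability tending to $1$.
\end{theorem}

For example, with $s=d^{3/2}$ the approximate and exact preconditioners have asymptotically equal condition numbers. Yet \PGD{} finishes in one step, while \nPGD{} is only twice as fast as \GD. This is consistent with the theorem of \citet{abed24}, which concerns condition numbers and larger $s$.

\subsection{Optimal speed-up and sample size}

\begin{corollary}
Take suprema over kernels with $\beta\le1$ and datasets, and infima over stable $s$-landmark preconditioners. For all $s,t\ge1$,
\[
\sup\,\inf_{\cP}\Err_t(\cP)=\Theta\Bigl(\frac1{s+t\sqrt s}\Bigr),\qquad
\sup\,\inf_{\cP}\inf_{p\in\mathfrak M_t}\Err(\cP,p)=\Theta\Bigl(\frac1{s+t^2\sqrt s}\Bigr).
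\]
\end{corollary}
\begin{proof}
The lower bounds are Theorem~\ref{thm:lower} with $\Lambda=t$ and $\Lambda=t^2$. For the upper bounds, take the better of parts (b) and (c) of Theorem~\ref{thm:upper}, in the second sampling model with $\delta=\frac12$.
\end{proof}

To read this as a sample size, fix $\lambda\le\frac18$ and $t\ge\max\{\sqrt s,1/\lambda\}$. Take the dataset of Theorem~\ref{thm:lower} with $\Lambda=t$, for which $C_{K,2}\le1/\lambda$. By \eqref{eq:pgd}, \PGD{} of level $2$ has loss at most $\lambda/t$. Suppose a stable $s$-landmark preconditioner meets this guarantee up to a factor $A$. Then $2^{-15}/(t\sqrt s)\le A\lambda/t$, and so
\[
s\ge2^{-30}\,C_{K,2}^2/A^2 .
\]
The quadratic dependence on $C_{K,q}$ in Theorem~\ref{thm:upper}(a) is therefore optimal among all landmark preconditioners. We do not claim that the dependence on $\varepsilon$ and $\delta$ is optimal.

\begin{remark}
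Theorem~\ref{thm:lower} assumes one preconditioner and a start at $f^0=0$. It does not cover warm starts or preconditioners that change during the run. It also gives no bound in terms of $t$ for conjugate gradients, whose polynomials depend on the target and need not lie in $\mathfrak M_t$.
\end{remark}

\section{PROOFS OF MAIN RESULTS}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The argument has three parts. (i)~We build a kernel with one large eigenvalue and a large eigenspace at every small dyadic scale. (ii)~We show that a combination of few kernel sections cannot correlate with the top eigenfunction without having mass in each of these eigenspaces. (iii)~We show that a small $a$ makes little progress, while a large $a$ leaks error into an eigenspace where it decays too slowly.

\paragraph{(i) The kernel.}
Choose a prime $m\in[24M,48M]$. The data are the $n=m^2$ points of the plane $\mathbb F_m^2$. Let $\ell_0,\dots,\ell_m$ be pairwise non-proportional nonzero linear forms on it. Put $\mu_j=2^{-j-3}/m$ and $\varphi(x)=\sqrt2\cos(2\pi\ell_m(x)/m)$, and define
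\[
K(x,y)=\frac12+\sum_{j=0}^m2^{-j-3}\,\mathbf 1\{\ell_j(x)=\ell_j(y)\}+(\lambda-\mu_m)\varphi(x)\varphi(y).
\]
The last term serves only to set $\lambda_2$. Since $\mu_0\le\lambda\le\frac18$, the kernel is positive semidefinite and $K(x,x)\le1$.

Under the uniform distribution the $\ell_j(x)$ are uniform and pairwise independent. Let $E_j$ be the $(m-1)$-dimensional space of mean-zero functions of $\ell_j(x)$. The constants and $E_0,\dots,E_m$ are mutually orthogonal in $L^2$, and their dimensions sum to $m^2$. The kernel $\mathbf 1\{\ell_j(x)=\ell_j(y)\}$ acts as $1/m$ on the constants and on $E_j$, and as $0$ on the other spaces.

Hence the constants have eigenvalue $\lambda_1=\frac12+\sum_j\mu_j\in[\frac12,1]$, and $E_j$ has eigenvalue $\mu_j$ for $j<m$. In $E_m$, the function $\varphi$ has eigenvalue $\lambda$ and its orthogonal complement has eigenvalue $\mu_m$. So the kernel matrix is invertible and $\lambda_2=\lambda$.

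To obtain a kernel on $\R$, identify the data with $1,\dots,n$. Extend the feature map $x\mapsto K_x$ linearly between consecutive integers, and as a constant on each side of $[1,n]$. This preserves the RKHS and the bound $\beta\le1$. Every $K_z$ with $z\in\R$ is a combination of at most two sections at data points.

\paragraph{(ii) Sparse combinations.}
Let $\cP=a\cI+\cB$ be a stable $s$-landmark preconditioner with landmark span $V$. Each $v\in V$ can be written as $v=\sum_x\alpha_xK_x$, where $x$ ranges over the data and at most $2s$ coefficients are nonzero. Put $S=\sum_x\alpha_x$.

If $\phi$ is an $L^2$-normalized eigenfunction with eigenvalue $\mu$, then $\sqrt\mu\,\phi$ is a unit vector of $\cH_K$, and $\ip{v,\sqrt\mu\,\phi}=\sqrt\mu\sum_x\alpha_x\phi(x)$. In particular $\ip{v,\psi_1}^2=\lambda_1S^2\le S^2$. For $j<m$ let $\Pi_j$ be the orthogonal projection onto $E_j$. Summing $\phi(x)\phi(y)$ over an $L^2$-orthonormal basis of $E_j$ gives $m\mathbf 1\{\ell_j(x)=\ell_j(y)\}-1$. Therefore
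\begin{equation}\label{eq:sparse}
\norm{\Pi_jv}^2=\mu_j\Bigl(m\sum_{k\in\mathbb F_m}\Bigl(\sum_{\ell_j(x)=k}\alpha_x\Bigr)^2-S^2\Bigr)
\overset{\rm(a)}\ge\mu_j\Bigl(\frac m{2s}-1\Bigr)S^2
\overset{\rm(b)}\ge\frac{m\mu_j}{4s}\ip{v,\psi_1}^2 .
\end{equation}
Here (a) is Cauchy--Schwarz, because at most $2s$ of the inner sums are nonzero, and (b) uses $m\ge4s$. Step (a) is the standard obstruction to sparse approximation of an average; see for example \citet{jaggi13}.

\paragraph{(iii) Small and large steps.}
Since $\dim E_0=m-1>s$, there is a unit vector $\xi\in E_0\cap V^\perp$. Self-adjointness gives $\cB\xi=0$, so $\cG\xi=a\mu_0\xi$. By stability, $a\mu_0\le2$.

Suppose first that $\Lambda a\mu_0\le\frac14$. Then $p(a\mu_0)\ge\frac34$, and the target $\xi$ gives
\[
\Err(\cP,p)\ge\frac9{16}\mu_0=\frac9{128m}\ge\frac{2^{-14}}M .
\]

Suppose now that $\Lambda a\mu_0>\frac14$. Then $a\lambda_1>m/\Lambda\ge24$. Also $\Lambda a\mu_{m-1}\le2\Lambda\,2^{1-m}\le2\Lambda/m<\frac14$. Since the $\mu_j$ halve at each step, some $j<m$ satisfies $\frac18<\Lambda a\mu_j\le\frac14$. Apply Lemma~\ref{lem:leak}(a) to $\psi_1$ and $\Pi_j$, with $\theta=m\mu_j/(4s)$ from \eqref{eq:sparse}. It gives
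\[
\Err(\cP,p)\ge\min\Bigl\{\frac{\lambda_1}{160\Lambda},\ \frac{m(a\mu_j)^2\lambda_1^2}{1024\,s}\Bigr\}
\ge\min\Bigl\{\frac1{320\Lambda},\ \frac{m}{2^{18}s\Lambda^2}\Bigr\}\ge\frac{2^{-14}}M,
\]
where the last step uses $m\ge24M$ and $s\Lambda^2\le M^2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The usual analysis bounds the loss in terms of the $\cP^{-1}$-norm of the initial error. That norm is too large to show any speed-up, so we treat the first step separately.

\begin{lemma}\label{lem:first}
Let $\lambda'>0$, $\cP'=h_{\lambda'}(\cK')^{-1}$ and $\cG'=\cK^{1/2}\cP'\cK^{1/2}$. If $p(\omega)=(1-\omega)\tilde p(\omega)$, then
\[
\Err(\cP',p)\le\frac{(\lambda'+\norm{\cK-\cK'})^2}{\lambda'}\,\max_{\omega\in\operatorname{spec}\cG'}\omega\,\tilde p(\omega)^2 .
\]
\end{lemma}
\begin{proof}
Since $\cI-\cP'\cK=\cP'(h_{\lambda'}(\cK')-\cK)$, we have
\[
\cK^{1/2}p(\cP'\cK)=\bigl[\tilde p(\cG')\cK^{1/2}\cP'^{1/2}\bigr]\,\bigl[\cP'^{1/2}(h_{\lambda'}(\cK')-\cK)\bigr].
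\]
The first factor times its adjoint is $\cG'\tilde p(\cG')^2$. For the second factor, use $\norm{\cP'}\le1/\lambda'$ and $\norm{h_{\lambda'}(\cK')-\cK'}\le\lambda'$.
\end{proof}

Let $\Delta=4\beta\sqrt{2\log(4/\delta)/s}$. By (F1), with probability at least $1-\delta$, both $\hs{\cK-\cT}$ and $\hs{\cK-\cK'}$ are at most $\Delta$. We work on this event.

For (a), take $\lambda=\lambda_q$ and $\lambda'=\lambda_q'$. The assumption on $s$ gives $\Delta\le\varepsilon\lambda_q^*/32$. Weyl's inequality then gives $\lambda\ge\lambda_q^*/2$ and $|\lambda-\lambda'|\le\Delta$. For (b), take $\lambda'=\lambda=32\Delta$ and $\varepsilon=\frac12$. In both cases $2\Delta\le\gamma\lambda$, where $\gamma=\varepsilon/8\le\frac1{16}$.

By \eqref{eq:lip} and $h_\lambda(\cK)\succeq\lambda\cI$,
\[
(1-\gamma)h_\lambda(\cK)\preceq h_{\lambda'}(\cK')\preceq(1+\gamma)h_\lambda(\cK).
\]
Invert these inequalities, conjugate by $\cK^{1/2}$, and apply the min-max principle. The ordered eigenvalues $\omega_i'$ of $\cG'$ then satisfy
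\begin{equation}\label{eq:eigs}
\frac{\omega_i}{1+\gamma}\le\omega_i'\le\frac{\omega_i}{1-\gamma},\qquad\omega_i:=\min\{\lambda_i/\lambda,1\}.
\end{equation}
In particular $\operatorname{spec}\cG'\subseteq[0,\frac{16}{15}]$, so $\cP'$ is stable.

\paragraph{Part (a).}
Lemma~\ref{lem:first} and \eqref{eq:eigs} give
\[
\Err_{t+1}^{\nPGD}\le\Bigl(\frac{1+\gamma}{1-\gamma}\Bigr)^2\max_i\lambda\omega_i(1-\omega_i')^{2t},
\]
and the prefactor is at most $1+8\gamma=1+\varepsilon$. If $\omega_i>\frac12$, then $|1-\omega_i'|\le\frac9{17}$, and the $i$th term is at most $\lambda2^{-t}$. If $\omega_i\le\frac12$, then $\lambda\omega_i=\lambda_i$ and
\[
0\le1-\omega_i'\le1-(1-\gamma)\omega_i\le(1-\omega_i)(1+2\gamma\omega_i)\le(1-\omega_i)^{1-2\gamma}.
\]
In this case the $i$th term is at most $\lambda_i(1-\omega_i)^{2\lfloor(1-\varepsilon)t\rfloor}\le\Err^{\PGD}_{\lfloor(1-\varepsilon)t\rfloor}$.

\paragraph{Part (b).}
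The prefactor in Lemma~\ref{lem:first} is at most $(\frac{33}{32})^2\lambda$. On $[0,\frac{16}{15}]$ we have $\omega(1-\omega)^{2t-2}\le\frac{16}{15t}$, which proves the first bound. For the second we use the classical Chebyshev-type polynomial \citep[Chapter 6]{engl96}
\[
\tilde p(2\sin^2\vartheta)=\frac{\sin((2t-1)\vartheta)}{(2t-1)\sin\vartheta}.
\]
It has degree $t-1$ and $\tilde p(0)=1$. On $[0,2]$ it satisfies $|\tilde p|\le1$ and $\omega\tilde p(\omega)^2\le2/t^2$. Take $p_t(\omega)=(1-\omega)\tilde p(\omega)$.

\paragraph{Part (c).}
This is a standard use of spectral sparsification. Let $k=s/c$, with $c$ from (F4). If $k<1$, take $\cP=0$. Otherwise put $\mu=\beta/k$, and apply (F4) to the matrix $A$ with rows $(\cK+\mu\cI)^{-1/2}K_{x_i}/\sqrt n$. It has $\norm A\le1$ and $\hs A^2\le k$. We obtain a weighted covariance operator $\widetilde\cK$ on at most $s$ data points with $\cK-\widetilde\cK\preceq\frac12(\cK+\mu\cI)$, that is, $\cK\preceq2\widetilde\cK+\mu\cI$.

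Let $\Pi$ project onto the span $V$ of the sections at these points. As $\widetilde\cK$ vanishes on $V^\perp$, we get $\norm{\cK^{1/2}(\cI-\Pi)}^2\le\mu$. Let $\cP$ be the pseudoinverse of $\Pi\cK\Pi$. Then $\cG$ is the orthogonal projection onto $\cK^{1/2}V$, and $\Err_t(\cP)=\norm{(\cI-\cG)\cK^{1/2}(\cI-\Pi)}^2\le\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
Let $\zeta=(1-e^{-2/d})/2\sim1/d$ and $\chi_J(x)=\prod_{i\in J}x_i$. On the cube,
\[
K(x,y)=\prod_{i=1}^d(1-\zeta+\zeta x_iy_i)=\sum_{J\subseteq[d]}\mu_{|J|}\,\chi_J(x)\chi_J(y),\qquad\mu_l=(1-\zeta)^{d-l}\zeta^l .
\]
Thus $\cT$ has the eigenvalue $\mu_l$ with multiplicity $\binom dl$, and $\mu_l\sim e^{-1}d^{-l}$ for fixed $l$. In particular $C_{K,2}\sim ed$.

\paragraph{A good event.}
Let $N=\binom d2$, and let $A\in\R^{N\times s}$ have columns $A_j=(\chi_J(x_j'))_{|J|=2}$. We claim that, with probability tending to $1$,
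\begin{equation}\label{eq:good}
\norm{\cK-\cT}\le\frac{\log d}{d^5},\qquad\norm{\cK'-\cT}\le\frac{\log d}{\sqrt s},\qquad\lambda_2'\sim\mu_1,\qquad A^\top A\succeq\frac N2I .
\end{equation}
The first two bounds follow from (F1) with $\delta=1/d$.

For the third, let $\cQ$ project onto the orthogonal complement of $\psi_1^*$. Apply (F2) to $Y_j=\mu_1^{-1/2}\cQ K_{x_j'}$, with $R^2=1/\mu_1=O(d)$. Since $b>1$, this gives $\norm{\cQ(\cK'-\cT)\cQ}=o(\mu_1)$. Hence the two largest eigenvalues of $\cQ\cK'\cQ$ are asymptotic to $\mu_1$. By interlacing, $\lambda_2'$ lies between them.

For the fourth, the $A_j$ are independent, isotropic and of norm $\sqrt N$, and $\ip{A_j,A_l}=(\ip{x_j',x_l'}^2-d)/2$. Hoeffding's inequality and a union bound give $\mathbb E\max_{j\ne l}\ip{x_j',x_l'}^4=O(d^2\log^2d)$. So $\iota=O(s\log^2d)$ in (F3), and $\mathbb E\norm{\frac1NA^\top A-I}\to0$ because $b<2$. From now on we assume \eqref{eq:good}.

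\paragraph{Condition numbers.}
Let $\cP$ and $\cP'$ be the preconditioners of \PGD{} and \nPGD. Then $\cP^{-1}=\lambda_2\cI+w\otimes w$ with $w=\sqrt{\lambda_1-\lambda_2}\,\psi_1$, and $\cP'^{-1}$ has the same form with primes. The top eigenvalue of $\cT$ is separated from the rest by a constant. By the Weyl and Davis--Kahan inequalities, after a choice of signs,
\[
\norm{w-w'}=O(s^{-1/2}\log d)=o(\sqrt{\lambda_2}).
\]
Now $\ip{f,\cP^{-1}f}^{1/2}$ is the Euclidean norm of the pair $(\sqrt{\lambda_2}\norm f,\ip{w,f})$. The corresponding pair for $\cP'$ differs from it by $o(\sqrt{\lambda_2})\norm f$. Hence $(1-o(1))\cP\preceq\cP'\preceq(1+o(1))\cP$. As in \eqref{eq:eigs},
\begin{equation}\label{eq:eigs2}
\omega_i'=(1+o(1))\min\{\lambda_i/\lambda_2,1\}\quad\text{uniformly in }i .
\end{equation}
It follows that $\kappa_{s,2}\sim\kappa_2=\kappa_1\lambda_2/\lambda_1\sim\kappa_1/d$.

\paragraph{\GD{} and \PGD.}
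We use \eqref{eq:pgd}. For $i>d+1$ we have $\lambda_i\le(e^{-1}+o(1))d^{-2}$, which is already below $d^{-2}$. For $2\le i\le d+1$ we have $\lambda_i=\mu_1+O(d^{-5}\log d)$. Therefore $\Err_1^{\PGD}\le(e^{-1}+o(1))d^{-2}$, and $T_{\PGD}=1$. For \GD, the terms with $2\le i\le d+1$ equal $d^{-1+o(1)}e^{-(2+o(1))t/d}$. This gives $T_{\GD}\sim\frac12d\log d$.

\paragraph{Upper bound for \nPGD.}
Fix $\eta\in(0,1)$ and let $t_\pm=\lceil(1\pm\eta)\frac{2-b}2d\log d\rceil$. The prefactor in Lemma~\ref{lem:first} is at most $d^{1-b+o(1)}$. By \eqref{eq:eigs2}, every $\omega_i'$ is $1+o(1)$, $(1+o(1))/d$, or $O(d^{-2})$. Hence
\[
\Err^{\nPGD}_{t_++1}\le d^{1-b+o(1)}\bigl(d^{-1-(1+\eta)(2-b)}+d^{-2}\bigr)=o(d^{-2}).
\]

\paragraph{Lower bound for \nPGD.}
We first replace $\cK$ by $\cT$. Let $\Pi$ project onto the eigenspace of $\cT$ for $\mu_2$. For $v=\sum_j\alpha_jK_{x_j'}$,
\[
\norm{\Pi v}^2=\mu_2\norm{A\alpha}^2\ge\frac{\mu_2N}{2s}\Bigl(\sum_j\alpha_j\Bigr)^2=\theta\ip{v,\psi_1^*}^2,\qquad\theta:=\frac{\mu_2N}{2s\mu_0}\sim\frac1{4s}.
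\]
Here $a=1/\lambda_2'$, so $a\mu_0\sim d$ and $a\mu_2\sim1/d$. Moreover, for large $d$,
\[
\norm{\cT^{1/2}\cP'\cT^{1/2}}=\norm{\cP'^{1/2}\cT\cP'^{1/2}}\le\omega_1'+a\norm{\cK-\cT}\le\tfrac54 .
\]
Lemma~\ref{lem:leak}(b), applied to $\cT$ with $t=t_-$, yields
\begin{equation}\label{eq:pop}
\norm{\cT^{1/2}(\cI-\cP'\cT)^{t}}^2\ge d^{-b-(1-\eta)(2-b)-o(1)}=d^{-2+\eta(2-b)-o(1)}.
\end{equation}

It remains to return to $\cK$. Both $\cI-\cP'\cK$ and $\cI-\cP'\cT$ are similar, through $\cP'^{1/2}$, to self-adjoint contractions. So all their powers have norm at most $\sqrt{\lambda_1'/\lambda_2'}=O(\sqrt d)$. We telescope the difference of the $t$th powers, and use the standard inequality $\norm{\cK^{1/2}-\cT^{1/2}}\le\norm{\cK-\cT}^{1/2}$. This gives
\[
\norm{\cK^{1/2}(\cI-\cP'\cK)^t-\cT^{1/2}(\cI-\cP'\cT)^t}
=O\bigl(\sqrt{d\norm{\cK-\cT}}+td^2\norm{\cK-\cT}\bigr)=o(1/d).
\]
With \eqref{eq:pop} we get $\Err^{\nPGD}_{t_-}>d^{-2}$. Since $\Err_t$ is nonincreasing and $\eta$ is arbitrary, $T_{\nPGD}\sim\frac{2-b}2d\log d$.

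Finally let $b>2$. The bound on $\Err_1^{\PGD}$ above does not involve $s$. Theorem~\ref{thm:upper}(a) applies with $\varepsilon=\frac12$ and $\delta=1/d$. Since $\frac32e^{-1}<1$, it gives $T_{\nPGD}=O(\log d)$. \qed

\section{FROM SPARSE SUPPORT TO SLOW CONVERGENCE}\label{sec:leak}

This section uses no kernel structure. Suppose the subspace $V$ cannot represent an eigenvector $\psi$ without a component in some slow eigenspace. We show that the residual for the target $\psi$ then has a large component in that eigenspace, whatever the preconditioner does on $V$.

\begin{lemma}\label{lem:leak}
Let $\cK\succeq0$ be a finite-rank operator on a Hilbert space, and let $\psi$ be a unit eigenvector with eigenvalue $\nu>0$. Let $\Pi$ be an orthogonal projection with $\Pi\psi=0$ and $\cK\Pi=\mu\Pi$, where $\mu>0$. Let $V$ be a subspace and $\theta\ge0$ be such that
\[
\norm{\Pi v}^2\ge\theta\ip{v,\psi}^2\qquad\text{for all }v\in V .
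\]
Let $\cP=a\cI+\cB$, where $a\ge0$ and $\cB$ is self-adjoint with range in $V$. Assume that $\cG=\cK^{1/2}\cP\cK^{1/2}$ satisfies $0\preceq\cG\preceq2\cI$.
\begin{itemize}
\item[(a)] Let $p$ be a polynomial with $p(0)=1$ and $|p'|\le\Lambda$ on $[0,2]$, where $\Lambda\ge1$. If $a\nu\ge24$ and $\Lambda a\mu\le\frac14$, then
\[
\norm{p(\cG)\cK^{1/2}\psi}^2\ge\min\Bigl\{\frac\nu{160\Lambda},\ \frac{\theta\mu(a\nu)^2}{256}\Bigr\}.
\]
\item[(b)] If $\cG\preceq\frac54\cI$, $a\nu\ge2$ and $a\mu\le\frac12$, then for all $t\ge1$,
\[
\norm{(\cI-\cG)^t\cK^{1/2}\psi}^2\ge\tfrac14\theta\mu(a\nu-2)^2(1-a\mu)^{2t}.
\]
\end{itemize}
\end{lemma}

The first step eliminates the unknown operator $\cB$. Let $\sigma$ be the spectral measure of $\cG$ at $\psi$, which is a probability measure on $[0,2]$. For a polynomial $p$, put
\[
\omega_0=a\mu,\qquad r=p(\cG)\psi,\qquad g(\omega)=\frac{p(\omega_0)-p(\omega)}{\omega-\omega_0},\qquad D=\int(a\nu-\omega)\,g(\omega)\,\sigma(\mathrm d\omega).
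\]
Note that $g$ is a polynomial, and that $\norm{p(\cG)\cK^{1/2}\psi}^2=\nu\norm r^2$.

\begin{lemma}\label{lem:identity}
In the setting of Lemma~\ref{lem:leak}, every polynomial $p$ satisfies $\nu\norm{\Pi r}^2\ge\theta\mu D^2$.
\end{lemma}
\begin{proof}
Let $u=g(\cG)\psi$ and $v=\cB\cK^{1/2}u\in V$. Then
\begin{equation}\label{eq:key}
\cK^{1/2}v=(\cG-a\cK)u .
\end{equation}
Apply $\Pi$ to \eqref{eq:key}. Since $(\cG-\omega_0\cI)u=p(\omega_0)\psi-r$, we get
\[
\sqrt\mu\,\Pi v=\Pi(\cG-\omega_0\cI)u=-\Pi r .
\]
Taking instead the inner product of \eqref{eq:key} with $\psi$ gives
\[
\sqrt\nu\,\ip{v,\psi}=\ip{(\cG-a\nu\cI)u,\psi}=-D .
\]
Hence $\nu\norm{\Pi r}^2=\nu\mu\norm{\Pi v}^2\ge\nu\mu\theta\ip{v,\psi}^2=\theta\mu D^2$.
\end{proof}

It remains to bound $D$ from below. The function $g$ may be negative, but only where $p$ is large. If the residual is small, $\sigma$ has little mass there.

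\begin{proof}[Proof of Lemma~\ref{lem:leak}]
(a) We may assume $\norm r^2\le1/(160\Lambda)$, since otherwise the claim holds. From $\Lambda\omega_0\le\frac14$ we get $\omega_0\le\frac14$ and $\frac34\le p(\omega_0)\le\frac54$. We claim that
\[
g(\omega)\ge\tfrac14-20\Lambda\,p(\omega)^2\qquad\text{for }\omega\in[0,2].
\]
If $p(\omega)\le\frac14$, then $\omega\ge3/(4\Lambda)>\omega_0$, and $g(\omega)\ge(\frac34-\frac14)/2=\frac14$. If $p(\omega)>\frac14$, then the right side is at most $\frac14-\frac54\Lambda\le-\Lambda$, while $g\ge-\Lambda$ by the mean value theorem. This proves the claim.

Integrating gives $\int g\,\mathrm d\sigma\ge\frac14-20\Lambda\norm r^2\ge\frac18$. Since $\norm r\le\frac1{12}$ and $a\nu\ge24$,
\[
D=(a\nu-\omega_0)\int g\,\mathrm d\sigma-p(\omega_0)+\ip{r,\psi}
\ge\frac{a\nu}8-\frac1{32}-\frac54-\frac1{12}\ge\frac{a\nu}{16}.
\]
Now apply Lemma~\ref{lem:identity}.

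(b) For $p(\omega)=(1-\omega)^t$ we have
\[
g(\omega)=(1-\omega_0)^{t-1}\sum_{k=0}^{t-1}\varrho^k,\qquad\varrho=\frac{1-\omega}{1-\omega_0}.
\]
On the support of $\sigma$ we have $\varrho\ge-\frac12$, so the sum is at least $\frac12$. Hence $D\ge\frac12(a\nu-2)(1-\omega_0)^t$, and Lemma~\ref{lem:identity} completes the proof.
\end{proof}

\section{CONCLUSION}
Over a run of at least $\sqrt s$ steps, a fixed preconditioner supported on $s$ points can improve the worst-case training loss of gradient descent by a factor of order $\sqrt s$, and by no more. Uniform sampling with eigenvalue thresholding attains this limit. The threshold that does so is of order $\beta/\sqrt s$, well above the level of about $\beta/s$ that the condition number alone would allow. Accordingly, the sample size of \citet{abed24} can be reduced to order $C_{K,q}^2$, with no dependence on $n$. A further reduction that keeps the speed-up requires changing the algorithm, and cannot come from a better choice of landmarks.

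\end{document}
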